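\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\F}{\mathbf{F}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\game}{\mathcal{G}}
\newcommand{\cgame}{\mathcal{C}}
\newcommand{\pgame}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rel}{\mathrm{rel}}
\newcommand{\hgt}{\mathrm{ht}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\twoexp}{\textsc{2ExpTime}}

\title{Trading Off Bounds in Games for Parametric LTL with Costs:\\
Approximation to Any Precision in Doubly-Exponential Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parametric LTL with costs uses variables to bound the cost accumulated in the scope of temporal operators. If both eventually- and always-operators are bounded, as in assume-guarantee specifications, then the bounds can be traded against each other, and simple questions about the set of winning valuations are undecidable.

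We show that this set can nevertheless be approximated to any precision. The input is a game on a finite arena with any number of non-negative integer cost functions, and an $\eps>0$ in binary. In doubly-exponential time, which is already needed for LTL games, we compute a Boolean combination of monomial inequalities that classifies all valuations correctly up to a factor $1+\eps$ in each variable.

For one variable $x$ on eventually-operators and one variable $y$ on always-operators, it follows that the least winning $x$ is eventually infinite, eventually constant, or equal to $(C+o(1))\,y^r$ for a computable rational $r$ and a computable real $C$. It also follows that sharing variables between the two kinds of operators, which makes solving games undecidable, can be handled once an arbitrarily small relative tolerance is granted.
\end{abstract}

\section{Introduction}

Parameterized temporal logics let us ask how well a specification can be satisfied, but the known answers have a serious limitation: they do not say how one bound depends on another. Consider the specification
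\[
\G(\mathit{query}\rightarrow \F_{\le_1 y}\,\mathit{data})\;\rightarrow\;
\G(\mathit{request}\rightarrow \F_{\le_2 x}\,\mathit{response}).
\]
If the environment delivers data at cost at most $y$ (say, time), then the system has to respond at cost at most $x$ (say, energy). There need not be a best pair $(x,y)$. What a designer wants to know is the curve that separates the realizable pairs from the others.

Parametric LTL (PLTL) is due to Alur et al.~\cite{AELP}. They proved that model checking for some valuation of the variables is \textsc{PSpace}-complete, provided that no variable bounds both an eventually- and an always-operator. Without this proviso, satisfiability is undecidable. Kupferman et al.~\cite{KPV} introduced the alternating-color technique to solve realizability for the fragment PROMPT-LTL. Zimmermann extended it to PLTL games~\cite{Z13} and then to logics whose variables bound one or several cost functions~\cite{Z15}. In all these settings, the existence of a winning valuation is \twoexp-complete.

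Less is known about which valuations are winning. The optimization algorithms of~\cite{Z13,Z15} require a \emph{unipolar} formula, i.e., one with a single kind of parameterized operator. For games they take triply-exponential time, and optimization with multiple cost functions or with binary weights is raised as an open problem in~\cite{Z15}. Tentrup et al.~\cite{TWZ} approximate the optimal bound for PROMPT-LTL within a factor of two in doubly-exponential time. Fijalkow et al.~\cite{FMMV} solve assume-guarantee synthesis for PROMPT-LTL, which asks whether every bound on the assumption admits some bound on the guarantee.

Dependencies between bounds have also been studied for automata. The theory of regular cost functions~\cite{Col} decides whether one quantity is bounded in terms of another and deliberately ignores the rate. Colcombet and Daviaud~\cite{CD} compare distance automata up to a factor $1+\eps$, although exact comparison is undecidable. For max-plus automata, Colcombet et al.~\cite{CDZ} compute a rational growth exponent and Daviaud et al.~\cite{DPT} decide domination up to a constant factor. These last three results are the closest in spirit to ours. They concern two quantities on finite words, without an opponent.

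\subparagraph*{Our contribution:}
We determine the whole set of winning valuations, up to any prescribed relative error. Our setting is that of games on finite arenas with multiple non-negative integer cost functions in binary encoding, and formulas with any number of variables of both polarities.

First, given $\eps>0$ in binary, we compute in doubly-exponential time a Boolean combination of inequalities such as $x_1x_2^2\ge 7y^3$ that classifies every valuation correctly, up to a factor $1+\eps$ in each variable (Theorem~\ref{thm:main}). There is no additive error, and no restriction on the size of the values or on their ratios.

Second, we obtain a limit law. For one variable of each polarity, the least winning $x$ as a function of $y$ is eventually infinite, eventually constant, or asymptotically equal to $Cy^r$. The rational exponent $r$ can be computed, and the constant $C$ approximated, in doubly-exponential time (Theorem~\ref{thm:limit}).

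Third, we show that the undecidability caused by shared variables depends on unlimited precision. With any positive tolerance, one can search for a winning valuation in doubly-exponential time, even under arbitrary polynomial constraints on the variables (Theorem~\ref{thm:shared}).

A refinement of the alternating-color technique reduces these problems to games in which both players own bounded counters. The difficulty is to solve such a game for infinitely many vectors of bounds at once, on unrelated scales, and without losing constant factors. We replace the counters by prices that the players raise and lower, which gives a finite mean-payoff game. Our main lemma shows that the winner of one such game wins the counter game, with a small slack, throughout a region of bounds that is in general unbounded. Finitely many regions suffice.

The construction borrows three familiar ideas. Prices that change geometrically come from Lagrangian relaxation with multiplicative weights~\cite{AHK}. Counters are ordered by a latest appearance record~\cite{GH}, as in the theory of cost automata~\cite{CL}. Priorities are encoded by rapidly growing weights, as in the reduction from parity games to mean-payoff games~\cite{Jur}.

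\section{Parametric LTL with Multiple Cost Functions}

We work with the logic mult-cPLTL of~\cite{Z15}, whose formulas are
\[
\varphi ::= p\mid\neg p\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid
\mathbf{X}\varphi\mid\varphi\mathbf{U}\varphi\mid\varphi\mathbf{R}\varphi\mid
\F_{\le_i z}\varphi\mid\G_{\le_i z}\varphi .
\]
Here $p$ is an atomic proposition, $z$ is a variable, and $i$ names a cost function. The size $|\varphi|$ is the number of subformulas. We write $X$ for the set of variables on eventually-operators of $\varphi$, $Y$ for the set of those on always-operators, and $Z=X\cup Y$. Formulas are assumed to be \emph{well-formed}, i.e., $X\cap Y=\emptyset$. We return to shared variables in Section~\ref{sec:opt}.

A \emph{trace} is an infinite sequence of sets of propositions in which every step from one position to the next has an $i$-cost in $\mathbb{N}$ for each $i$. The $i$-cost of an infix is the sum over its steps. A \emph{valuation} is a map $\alpha\colon Z\to\mathbb{R}_{\ge0}$. With respect to $\alpha$,
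\begin{itemize}
\item $\F_{\le_i z}\psi$ holds at position $n$ if $\psi$ holds at some $n'\ge n$ such that the infix from $n$ to $n'$ has $i$-cost at most $\alpha(z)$, and
\item $\G_{\le_i z}\psi$ holds at position $n$ if $\psi$ holds at every such $n'$.
\end{itemize}
The other operators have their LTL semantics, and negation is obtained by dualizing all operators. Only the integer parts of $\alpha$ matter. Real values merely spare us from rounding, and every valuation is equivalent to a positive one.

A \emph{game} $\game=(\mathcal{A},\varphi)$ consists of a formula and an arena. The arena is a finite directed graph without dead ends and with an initial vertex. Each vertex belongs to Player~0 or Player~1 and is labeled by a set of propositions. Each edge carries its $i$-costs in binary. The players build an infinite path, the owner of the current vertex choosing the next edge. Player~0 (she) \emph{wins with respect to} $\alpha$ if she has a strategy ensuring that the resulting trace satisfies $\varphi$ at position $0$ with respect to $\alpha$. Player~1 (he) wins if he can ensure the opposite.

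Increasing variables in $X$ and decreasing variables in $Y$ preserves satisfaction. For $s>0$, define $\alpha[s]$ by
\[
\alpha[s](x)=s\cdot\alpha(x)\quad(x\in X),\qquad
\alpha[s](y)=\alpha(y)/s\quad(y\in Y).
\]
Thus, $s>1$ helps Player~0 and $s<1$ helps Player~1.

\begin{example}\label{ex:digits}
Player~1 writes a word over $u_1,\dots,u_k$, letter by letter, and may at some point move to a sink labeled $\mathit{stop}$. Player~0 answers each of his letters with one of $v_1,\dots,v_\ell$. Each letter has its own cost function, which charges one unit for writing it. Let
\[
\psi_1=\G\bigwedge_{i\le k}\F_{\le_{u_i}y_i}\Big(\mathit{stop}\vee\bigvee_{i'>i}u_{i'}\Big),
\]
and define $\psi_0$ in the same way from the letters $v_i$ and variables $x_i$. The formula $\psi_1$ says that Player~1 stops, and that he never writes more than $y_i$ letters $u_i$ without a letter of larger index in between. For integer values, induction on $k$ shows that the longest such word has length $\prod_i(y_i+1)-1$. Hence, Player~0 wins for $\neg\psi_1\vee\psi_0$ if and only if $\prod_i(x_i+1)\ge\prod_i(y_i+1)$. With a single $x$ and a single $y$, the least winning $x$ is $\lceil(y+1)^{k/\ell}\rceil-1$.
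\end{example}

The example shows that products of variables are needed to describe the winning valuations. Our main result is that, up to any precision, nothing else is needed.

\begin{definition}
A \emph{monomial condition} is a positive Boolean combination of inequalities
\[
\prod_{x\in X}x^{m_x}\;\ge\; c\prod_{y\in Y}y^{m_y}
\]
with exponents in $\mathbb{N}$ and a rational $c>0$. The constants true and false are allowed.
\end{definition}

\begin{theorem}\label{thm:main}
Given a mult-cPLTL game $\game$ and a rational $\eps\in(0,1)$ in binary, one can compute in doubly-exponential time a monomial condition $\Phi$ such that the following holds for every positive valuation $\alpha$.
\begin{enumerate}
\item If $\alpha$ satisfies $\Phi$, then Player~0 wins $\game$ with respect to $\alpha[1+\eps]$.
\item Otherwise, Player~1 wins $\game$ with respect to $\alpha[1/(1+\eps)]$.
\end{enumerate}
\end{theorem}

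The proof takes up the next two sections. Without variables, the theorem is the classical result on LTL games~\cite{PR}, so we assume $Z\ne\emptyset$. We fix an integer $\mu\ge10$, which controls the precision, and put
\[
\rho=1+1/\mu .
\]
Note that $\rho^7\le2$.

\section{The Alternating-Color Technique with Arbitrary Precision}

The alternating-color technique cuts a trace into blocks and replaces ``within the bound'' by ``within one change of block''. This loses a factor of two. We use shorter blocks and allow $\mu$ changes. Since both polarities occur, each player chooses the blocks for his or her own variables, and counters keep the blocks short.

A \emph{counter game} $\cgame$ is played on a finite directed multigraph without dead ends, with an initial vertex and with the vertices divided between the players. It has $d$ counters, which are initially zero. Every edge has a \emph{priority} in $\{0,\dots,\chi\}$ and one instruction: do nothing, increment a counter by one, or reset a counter to zero. Every counter $c$ has a variable $z(c)\in Z$, and every variable has a counter, so $|Z|\le d$. Player~0 owns $c$ if $z(c)\in X$, and Player~1 owns it otherwise.

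Given \emph{capacities} $N\colon Z\to\mathbb{R}_{>0}$, the counter $c$ \emph{overflows} when its value exceeds $N(z(c))$. The owner of the first counter to overflow loses the play. If there is no overflow, then Player~0 wins if and only if the largest priority seen infinitely often is even. A winning strategy remains winning if its player's capacities grow and the opponent's capacities shrink. These games can be seen as a two-sided variant of consumption games~\cite{BCKN}.

\begin{lemma}\label{lem:color}
From $\game$ and $\mu$ in binary, one can construct in doubly-exponential time a counter game $\cgame$ with at most $|\varphi|$ counters and exponentially many priorities such that the following holds for every valuation $\alpha$ with values at least $1/2$.
\begin{enumerate}
\item If Player~0 wins $\cgame$ with capacities $(4\mu\alpha)[\rho^6]$, then she wins $\game$ with respect to $\alpha[\rho^7]$.
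\item If Player~1 wins $\cgame$ with capacities $(4\mu\alpha)[\rho^{-6}]$, then he wins $\game$ with respect to $\alpha[\rho^{-7}]$.
\end{enumerate}
\end{lemma}

\begin{proof}
There is one counter $(z,i)$, with variable $z$, for each subscript $\le_i z$ in $\varphi$. A \emph{marked trace} assigns to every step and every counter a number of marks. We read these numbers as additional cost functions. Let $\rel(\varphi)$ be obtained from $\varphi$ by replacing each subscript $\le_i z$ by $\le_{(z,i)}\mu$. Its truth does not change if the numbers of marks are truncated at $\mu+1$.

The truncated models of $\rel(\varphi)$ are recognized by a B\"uchi automaton with $(\mu+2)^{O(|\varphi|)}$ states. As in the tableau for LTL, it guesses the subformulas that hold at each position. For a bounded eventually-operator with argument $\psi$, it also guesses the number of marks up to the next position satisfying $\psi$. This number is truncated at $\mu+1$, and is $\mu+1$ if there is no such position. The guess is verified by comparing consecutive positions and by requiring that, infinitely often, $\psi$ holds or the number is $\mu+1$. Bounded always-operators are treated dually. Determinization~\cite{Pit} turns a B\"uchi automaton with $n$ states into a parity automaton with $2^{O(n\log n)}$ states and $O(n)$ priorities.

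The game $\cgame$ simulates the arena together with this parity automaton. After an edge of the arena has been chosen, the counters are processed in turn. The counter $(z,i)$ is incremented $4\mu^2$ times for each unit of $i$-cost of the edge. After each increment its owner may reset it, and each reset counts as a mark of the current step. Then the automaton reads the label and the truncated numbers of marks. The edge that does so carries the priority produced by the automaton, and all other edges have priority zero. This game has doubly-exponential size.

Suppose Player~0 wins $\cgame$ with $N=(4\mu\alpha)[\rho^6]$. In $\game$, she follows her winning strategy and imagines that Player~1 resets each counter $(y,i)$ exactly when it reaches $\lfloor N(y)\rfloor$. His counters then never overflow. Therefore hers do not overflow either, and the marked trace satisfies $\rel(\varphi)$. Consider an infix of this trace.
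\begin{itemize}
\item If it has at most $\mu$ marks of $(x,i)$, with $x\in X$, then it contains at most $(\mu+1)N(x)$ increments of this counter. So its $i$-cost is at most $\rho^7\alpha(x)$.
\item If it has more than $\mu$ marks of $(y,i)$, with $y\in Y$, then it contains more than $\mu\lfloor N(y)\rfloor$ increments of this counter. From $N(y)\ge2\mu/\rho^6\ge\rho\mu$ we get $\lfloor N(y)\rfloor\ge N(y)/\rho$. So its $i$-cost exceeds $\alpha(y)/\rho^7$.
\end{itemize}
By structural induction, wherever $\rel(\psi)$ holds for a subformula $\psi$, the formula $\psi$ holds with respect to $\alpha[\rho^7]$. This proves the first claim. The second one follows by the same argument, applied to $\neg\varphi$ with the players exchanged.
\end{proof}

\section{Counter Games}

Fix a counter game $\cgame$ with $n$ edges, $d\ge1$ counters, and priorities at most $\chi$. Let
\[
U=2^{d^2}\mu\,(\chi+2)\log_2(2n).
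\]

\begin{theorem}\label{thm:counter}
One can compute in time $2^{U^{O(1)}}$ a monomial condition $\Psi$ such that the following holds for every $N\in[1,\infty)^Z$. If $N$ satisfies $\Psi$, then Player~0 wins $\cgame$ with capacities $N[\rho^6]$. Otherwise, Player~1 wins $\cgame$ with capacities $N[\rho^{-6}]$.
\end{theorem}

The idea is to enforce capacities by payments. Think of a capacity as $M$ blocks of increments. The owner of a counter pays the opponent a charge for every increment. The opponent may raise the charge by the factor $\rho$, for a fee equal to the new charge for one block. The owner has $M$ coupons, each of which undoes one raise. An owner who stays slightly below the capacity can spend the coupons so that raising does not pay off. Against an owner who exceeds it by a small fraction, the opponent can finance raise after raise from the charges, until the payments outweigh everything else.

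\subsection{Price Games}

Let $q=2\mu$ and $D=2^{d+1}$. Depending on an integer $M\ge2$, define
\begin{align*}
S&=6nqM\cdot d!\,(2M)^{2d}, & H&=\lceil\log_\rho(2q^2MS)\rceil, & L&=DH,\\
B&=dD^d(L+D+1), & G&=(D+1)B+2L, & R_k&=(\chi+d+3-k)\,G,
\end{align*}
where $1\le k\le d+1$. We fix the least $M\ge 2$ with
\begin{equation}\label{eq:M}
\mu d\,(2R_1+1)\le M .
\end{equation}
The left-hand side is at most $U^{O(1)}\log M$. Hence, such an $M$ exists, and $M$, $H$, $L$, $B$, $G$, and $R_1$ are all bounded by $U^{O(1)}$.

Let $\cgame'$ be obtained from $\cgame$ by replacing each incrementing edge by a path of $qM$ edges with the same instruction and priority. A player wins $\cgame$ with capacities $N$ if and only if that player wins $\cgame'$ with capacities $qMN$.

For every $a\in\{0,\dots,B\}^Z$ we define a finite \emph{price game} $\pgame_a$. Between two rounds, a position consists of
\begin{itemize}
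\item a vertex of $\cgame'$,
\item a list of the counters, with places $1,\dots,d$,
\item a \emph{price} $j_k\in\{-R_k,\dots,R_k\}$ for every place $k$, and
\item a number of \emph{coupons} in $\{0,\dots,M\}$ for every counter.
\end{itemize}
The initial position has the initial vertex, some fixed list, minimal prices, and $M$ coupons for each counter. A move may produce a \emph{token} $t$, which has a level, has an integer height $\hgt(t)$, and favors one of the players. A round consists of the following moves.
\begin{enumerate}
\item The owner of the current vertex picks an edge of $\cgame'$. If its priority is $p$, this produces a token of level $d+1$ and height $pG$ that favors Player~$(p\bmod2)$.
\item If the edge increments the counter $c$ at place $k$, then three moves follow.
\begin{enumerate}
\item A \emph{charge} is produced. This token has level $k$, price $j_k$, and height $j_k-a_{z(c)}$. It favors the opponent of the owner of $c$.
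\item If $j_k<R_k$, then this opponent may \emph{raise} $j_k$ by one. A raise produces a \emph{fee}, a token of level $k$ that favors the owner of $c$. Its price and its height are the new value of $j_k$.
\item The owner may spend a coupon of $c$, if one is left. This lowers $j_k$ by one, unless $j_k=-R_k$.
\end{enumerate}
\item If the edge resets the counter $c$ at place $k$, then one move takes $c$ to place $1$, shifts the counters at places $1,\dots,k-1$ to places $2,\dots,k$, restores the $M$ coupons of $c$, and sets $j_\ell=-R_\ell$ for all $\ell\le k$. We say that this move \emph{clears} the levels $1,\dots,k$.
\item Each player in turn may \emph{restart}, i.e., end the round by moving to the initial position. A restart clears the levels $1,\dots,d$. It produces a token as in Step~1, for the priority in $\{\chi+1,\chi+2\}$ that favors the other player.
\end{enumerate}
By~\eqref{eq:M}, there are at most $S$ positions, including those inside a round. For $1\le k\le d$, we have $R_k=R_{k+1}+G$ and
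\begin{equation}\label{eq:heights}
-R_{k+1}-B\le\hgt(t)\le R_{k+1}\qquad\text{for every token $t$ of level greater than $k$.}
\end{equation}

The \emph{weight} $w(t)$ of a token is $\rho^{\hgt(t)}/q$ if $t$ is a charge, and $\rho^{\hgt(t)}$ otherwise. Counting weights positively if they favor Player~0 and negatively otherwise turns $\pgame_a$ into a mean-payoff game. Its \emph{winner} is Player~0 if the value is non-negative, and Player~1 otherwise.

Both players have optimal positional strategies in mean-payoff games~\cite{EM}. So the winner has a positional strategy such that, on every closed path reachable under it, the tokens favoring the winner weigh at least as much as the others. The winner can be found in time polynomial in the size of the game and the largest weight, once the weights are scaled to integers~\cite{ZP}. For $\pgame_a$, this takes time $2^{U^{O(1)}}$.

The game $\pgame_a$ is designed for the capacities $\rho^a=(\rho^{a_z})_{z\in Z}$, but it settles many more. Below, $m$ always ranges over $\mathbb{Z}^Z$, and $\|m\|=\sum_z|m_z|$. Define
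\[
\Reg(a)=\{\xi\in\mathbb{R}^Z\mid m\cdot\xi\le m\cdot a\text{ for all $m$ with $\|m\|\le D$ and $m\cdot a\le L$}\}.
\]
In passing from $\rho^a$ to $\rho^\xi$, a ratio of monomials of total degree at most $D$ keeps its value if that value is moderate. If it is very large it may grow, and if it is very small it may shrink. Taking negated unit vectors for $m$ shows that $\xi\ge a\ge0$ on $\Reg(a)$.

\begin{lemma}\label{lem:cover}
For every $\xi\in\mathbb{R}_{\ge0}^Z$ there are $a\in\{0,\dots,B\}^Z$ and $\xi'\in\Reg(a)$ with $|\xi_z-\xi'_z|\le1$ for all $z$.
\end{lemma}

\begin{proof}
Consider the cone of all $\eta$ that satisfy $m\cdot\eta\ge0$ for every $m$ with $\|m\|\le D$ and $m\cdot\xi\ge0$. It contains $\xi$ and lies in the non-negative orthant, so it is generated by its extreme rays. By Cramer's rule and Hadamard's inequality, these rays have integer generators with entries at most $D^d$. By Carath\'eodory's theorem, $\xi=\sum_i\lambda_iu_i$ for at most $d$ such generators $u_i$ and reals $\lambda_i\ge0$. For each $m$ with $\|m\|\le D$, the integers $m\cdot u_i$ are all non-negative or all non-positive.

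Let $\zeta=\sum_i\min(\lambda_i,L+D+1)\,u_i$, let $a=\lfloor\zeta\rfloor$, and let $\xi'=a+(\xi-\zeta)$. Then $a\in\{0,\dots,B\}^Z$, and $\xi'$ is as close to $\xi$ as required. Suppose $\|m\|\le D$ and $m\cdot\xi'>m\cdot a$, i.e., $m\cdot(\xi-\zeta)>0$. Then $m\cdot u_i\ge1$ for some $i$ with $\lambda_i>L+D+1$, and $m\cdot u_i\ge0$ for all $i$. Hence, $m\cdot\zeta\ge L+D+1$ and $m\cdot a>L$. This shows $\xi'\in\Reg(a)$.
\end{proof}

\begin{lemma}\label{lem:transfer}
Let $\xi\in\Reg(a)$. If Player~0 wins $\pgame_a$, then she wins $\cgame$ with capacities $(\rho^\xi)[\rho^5]$. If Player~1 wins $\pgame_a$, then he wins $\cgame$ with capacities $(\rho^\xi)[\rho^{-5}]$.
\end{lemma}

We prove Lemma~\ref{lem:transfer} in the next two subsections. The argument is symmetric in the players, so we assume that Player~0 wins $\pgame_a$ and fix a positional strategy $\tau$ as above. A token is \emph{good} if it favors her, and \emph{bad} otherwise.

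\subsection{Rescaling Loops}

Put $\theta^m=\rho^{m\cdot(\xi-a)}$. The assumption $\xi\in\Reg(a)$ reads
\begin{equation}\label{eq:reg}
\|m\|\le D\text{ and }m\cdot a\le L\quad\Longrightarrow\quad\theta^m\le1 .
\end{equation}
The block length of a counter $c$ for the capacities $\rho^\xi$ is $b_c=q\rho^{\xi_{z(c)}}$. Let $T_c=\lceil\rho^3b_c\rceil$ if Player~0 owns $c$, and $T_c=\lfloor b_c/\rho^2\rfloor$ otherwise. Since $b_c\ge2\mu$,
\begin{equation}\label{eq:T}
\rho^3b_c\le T_c\le\rho^4b_c\ \text{ for her counters},\qquad
\rho^{-3}b_c\le T_c\le\rho^{-2}b_c\ \text{ for his counters}.
\end{equation}

Player~0 will use $\tau$ against an imagined opponent who handles prices mechanically. Along a path, number the increments of the counter $c$ at place $k$ by $1,2,\dots$, starting afresh whenever level $k$ is cleared. Player~1 \emph{follows the schedule at level $k$} if he acts after exactly those increments whose number is a multiple of $T_c$. To act means to raise $j_k$ if $c$ is her counter, and to spend a coupon if $c$ is his.

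By convention, every move clears level $0$. For $0\le k\le d$, a \emph{$k$-loop} is a non-empty closed path in $\pgame_a$ such that
\begin{itemize}
\item it is consistent with $\tau$ and reachable under $\tau$,
\item its last move clears level $k$, and
\item Player~1 follows the schedule at the levels $1,\dots,k$.
\end{itemize}
For $k\ge1$, every $k$-loop is a $(k-1)$-loop. Cutting a $k$-loop after each move that clears level $k$ yields its \emph{phases}. The loop is \emph{short} if it has at most $S$ phases.

The phases of any $k$-loop can be partitioned into short $k$-loops. Indeed, view the phases as edges between positions and decompose the resulting closed walk into simple cycles. The schedules are unaffected, as they start afresh in every phase. When we speak of the tokens of a loop, we distinguish different occurrences.

For a charge $t$ of the counter $c$, let $e(t)\in\mathbb{Z}^Z$ be the unit vector of $z(c)$. For a fee, let $e(t)=0$. A token of price $j$ then has height $j-e(t)\cdot a$. Its \emph{adjusted weight} is $\theta^{-e(t)}w(t)$, which equals $\rho^j/b_c$ for a charge and $\rho^j$ for a fee. The next lemma says that the schedule is profitable for Player~1 in terms of adjusted weights, even if he forgoes all income at low prices.

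\begin{lemma}\label{lem:account}
Let $k\ge1$ and let $\pi$ be a short $k$-loop that has tokens of level $k$. Let $J$ be their largest price, and assume $J-H\ge-R_k$. Let $\beta$ be the total adjusted weight of the bad tokens of level $k$ with price at least $J-H$. Then the good tokens of level $k$ have total adjusted weight less than $\beta/\rho$.
\end{lemma}

\begin{proof}
In this proof, all tokens have level $k$ and all weights are adjusted. During a phase, place $k$ is occupied by a single counter $c$, the price $j_k$ starts at $-R_k$, and at most $M$ coupons of $c$ are spent. We split the good tokens of the phase into at most $2M$ groups, give each group a rank $j\le J$, and show the following.
\begin{enumerate}
\item[(a)] A group of rank $j$ weighs at most $\rho^j$.
\item[(b)] To each group of rank $j>-R_k$ one can assign a set of bad tokens of price at least $j-1$ that weighs at least $\rho^2$ times as much as the group. These sets are pairwise disjoint.
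\item[(c)] If $j_k$ is raised to $j$ in the phase, then the bad tokens of price at least $j-1$ weigh at least $\rho^j$.
\end{enumerate}

Suppose Player~0 owns $c$. The good tokens are the fees. Each fee forms its own group, whose rank is its price. There are at most $2R_k+M\le2M$ of them. To a fee of price $j$, assign the $T_c$ charges produced since the previous raise, or since the beginning of the phase if there is none. The price has not increased during this period and is $j-1$ at its end. So these charges have price at least $j-1$, and they weigh at least $T_c\rho^{j-1}/b_c\ge\rho^{j+2}$. This gives (a), (b), and (c).

Suppose Player~1 owns $c$. The good tokens are the charges. Split them into consecutive groups of $T_c$ charges, the last of which may be smaller. Each complete group uses up a coupon, so there are at most $M+1$ groups. The rank $j$ of a group is the value of $j_k$ after Step~2(b) of its last increment. The price does not decrease within a group, so the group weighs at most $T_c\rho^j/b_c\le\rho^{j-2}$. If $j>-R_k$, assign to it the fee of the most recent raise to $j$, which is bad and weighs $\rho^j$. No fee is assigned twice, because the coupon spent after a complete group takes the price below $j$. This gives (a) and (b). Property (c) is witnessed by the fee itself.

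As $J>-R_k$, some phase contains a raise to $J$. Hence, $\beta\ge\rho^J$ by (c). By (b), the groups of $\pi$ with rank greater than $J-H$ weigh at most $\beta/\rho^2$ in total. By (a) and the choice of $H$, the other groups weigh at most $2MS\rho^{J-H}\le\beta/q^2$. Finally, $1/\rho^2+1/q^2<1/\rho$.
\end{proof}

The strategy $\tau$ controls the original weights, whereas Lemma~\ref{lem:account} is about adjusted ones, and the two may differ by arbitrarily large factors. We bridge this gap by showing that $\tau$ is good for a whole family of weightings at once. Let $D_k=2^{k+1}-2$ and $L_k=(2^{k+1}-1)H$. Then
\[
D_0=0,\qquad L_0=H,\qquad D_k=2D_{k-1}+2\le D,\qquad L_k=2L_{k-1}+H\le L
\]
for $1\le k\le d$.

\begin{definition}
A \emph{$k$-scaling} of a $k$-loop is a map $g$ from its tokens of level greater than $k$ to $\mathbb{R}_{\ge0}$ such that, for every bad $t$ and every good $t'$ in its domain and every $m$,
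\begin{equation}\label{eq:scaling}
\|m\|\le D_k\text{ and }\hgt(t)+m\cdot a\le\hgt(t')+L_k
\quad\Longrightarrow\quad g(t)\,\theta^m\le g(t').
\end{equation}
The \emph{deficit} of $g$ is $\sum_{t\text{ bad}}g(t)w(t)-\rho\sum_{t\text{ good}}g(t)w(t)$, where $t$ ranges over the domain of $g$.
\end{definition}

We need one way of extending a scaling to the next level. Let $k\ge1$, let $\pi$ be a short $k$-loop whose tokens of level $k$ have largest price $J$, and let $\lambda\ge0$. The \emph{$\lambda$-extension} of a $k$-scaling assigns $0$ to the bad tokens of level $k$ with price below $J-H$. It assigns $\lambda\theta^{-e(t)}$ to every other token $t$ of level $k$. It has two properties.
\begin{enumerate}
\item[(E1)] It satisfies~\eqref{eq:scaling}, with $k-1$ in place of $k$, whenever $t$ and $t'$ both have level $k$.
\item[(E2)] If $\lambda>0$ and $J-H\ge-R_k$, then its deficit is larger than that of the original scaling.
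\end{enumerate}
Property (E2) is Lemma~\ref{lem:account}. For (E1), we may assume that $t$ has price at least $J-H$. Let $m'=m-e(t)+e(t')$. The premise gives $\|m'\|\le D_{k-1}+2\le D$ and $m'\cdot a\le H+L_{k-1}\le L$. So $\theta^{m'}\le1$ by~\eqref{eq:reg}, which yields the conclusion.

\begin{lemma}\label{lem:scaling}
For $0\le k\le d$, every $k$-scaling of a $k$-loop has deficit at most zero.
\end{lemma}

\begin{proof}
We use induction on $k$. Restrictions of scalings are scalings, and the deficit is additive. So it suffices to consider a short $k$-loop $\pi$ with a $k$-scaling $g$.

Let $k=0$. We may assume that $\pi$ has bad tokens. Let $W$ be their total weight, $h$ their largest height, and $\lambda$ their largest $g$-value. Then $W\ge\rho^h/q$. The good tokens weigh at least $W$, by the choice of $\tau$. Those of height below $h-H$ weigh at most
\[
S\rho^{h-H}\le Sq\rho^{-H}W\le W/q\le(1-1/\rho)W .
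\]
So the remaining good tokens weigh at least $W/\rho$. Each of them has $g$-value at least $\lambda$, by~\eqref{eq:scaling} with $m=0$. The deficit is therefore at most $\lambda W-\rho\lambda W/\rho=0$.

Let $k\ge1$. If $\pi$ has no token of level $k$, then $g$ is a $(k-1)$-scaling and we are done. Otherwise, let $J$ be the largest price of such a token. Let $\lambda$ be the maximum of $g(t)\theta^m$ over all bad tokens $t$ of $\pi$ of level greater than $k$ and all $m$ such that
\begin{equation}\label{eq:lambda}
\|m\|\le D_{k-1}+1\quad\text{and}\quad\hgt(t)+m\cdot a\le J+L_{k-1}.
\end{equation}
If there is no such pair, let $\lambda=0$. If $\lambda>0$, fix a pair $(t_0,m_0)$ that attains the maximum.

We claim that the $\lambda$-extension $\bar g$ of $g$ is a $(k-1)$-scaling. Let $t$ be bad and $t'$ be good, and assume $\|m\|\le D_{k-1}$ and $\hgt(t)+m\cdot a\le\hgt(t')+L_{k-1}$. We may assume $\bar g(t)>0$. If both tokens have level greater than $k$, we use that $g$ is a $k$-scaling. If both have level $k$, we use (E1). Two cases remain.
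\begin{itemize}
\item Only $t'$ has level $k$. Its price is at most $J$, so the pair $(t,m+e(t'))$ satisfies~\eqref{eq:lambda}. Hence, $g(t)\theta^m\le\lambda\theta^{-e(t')}=\bar g(t')$.
\item Only $t$ has level $k$. Then $\lambda>0$ and the price of $t$ is at least $J-H$, so
\[
J-H+(m-e(t))\cdot a\le\hgt(t')+L_{k-1}.
\]
Let $m'=m_0+m-e(t)$. Adding the inequality~\eqref{eq:lambda} for $(t_0,m_0)$ gives $\hgt(t_0)+m'\cdot a\le\hgt(t')+L_k$. Also, $\|m'\|\le D_k$. As $g$ is a $k$-scaling, $\bar g(t)\theta^m=g(t_0)\theta^{m'}\le g(t')$.
\end{itemize}
By the induction hypothesis, the deficit of $\bar g$ is at most zero. If $\lambda=0$, it equals the deficit of $g$. If $\lambda>0$, then~\eqref{eq:heights} and~\eqref{eq:lambda} for $(t_0,m_0)$ give
\[
J-H\ge-R_{k+1}-B-DB-L-H\ge-R_{k+1}-G=-R_k .
\]
By (E2), the deficit of $g$ is then smaller than that of $\bar g$.
\end{proof}

\begin{lemma}\label{lem:loops}
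Let $\pi$ be a $k$-loop.
\begin{enumerate}
\item If $k\ge1$, then $\pi$ has no token of level $k$ and price $R_k$.
\item If $\pi$ has tokens of level $d+1$, but none of the levels $k+1,\dots,d$, then its highest token of level $d+1$ is good.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Otherwise, some short $k$-loop has largest price $J=R_k$. Let $\bar g$ be the $1$-extension of its $k$-scaling that is constantly zero. We claim that $\bar g$ is a $(k-1)$-scaling. In view of (E1), we only need to consider a bad token $t$ of level $k$ and price at least $R_k-H$, and a good token $t'$ of level greater than $k$. For $\|m\|\le D_{k-1}$, we have
\[
\hgt(t)+m\cdot a\ge R_k-H-DB>R_{k+1}+L\ge\hgt(t')+L_{k-1}.
\]
So the premise of the condition fails, which proves the claim. By (E2), the deficit of $\bar g$ is positive, contradicting Lemma~\ref{lem:scaling}.

2. Suppose that a highest token $t$ of level $d+1$ is bad. Every good token of this level has height at most $\hgt(t)-G$, and $G>DB+L$. So the map that assigns $1$ to $t$ and $0$ to all other tokens of level $d+1$ is a $k$-scaling. Its deficit is positive, again contradicting Lemma~\ref{lem:scaling}.
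\end{proof}

\subsection{From Prices Back to Counters}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
We need a winning strategy for Player~0 in $\cgame'$, where the capacity of a counter $c$ is $\rho^5Mb_c$ if it is hers and $\rho^{-5}Mb_c$ if it is his. She maintains a play of $\pgame_a$ that uses the same edges of $\cgame'$ as the real play. Her choices are made by $\tau$. On behalf of Player~1, she follows the schedule at all levels and never restarts. She stops the simulation as soon as one of his counters overflows.

\emph{The simulation is well defined.} We show by induction on the number of rounds that the scheduled moves are legal, that no price $j_k$ reaches $R_k$, and that no restart occurs. Consider the next round. A scheduled raise is legal by the induction hypothesis. A scheduled coupon is available: the $i$-th coupon since the last reset of his counter $c$ is due when $c$ has value at least $iT_c$, and this value is at most $\rho^{-5}Mb_c\le MT_c$ by~\eqref{eq:T}.

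If $\tau$ restarts in this round, then the play so far is a $d$-loop whose highest token of level $d+1$ is bad. This contradicts Lemma~\ref{lem:loops}(2). If some $j_k$ reaches $R_k$ in this round, then a restart by Player~1 would complete the play to a $k$-loop that contradicts Lemma~\ref{lem:loops}(1).

\emph{Her counters do not overflow during the simulation.} Let $c$ be one of her counters, and consider a period in which it is not reset. Whenever the level of $c$ is cleared, $c$ moves to the next place. So the period consists of at most $d$ stretches, in each of which $c$ keeps its place and the level is not cleared. The number of raises in a stretch is at most $2R_1$ plus the number of coupons of $c$ spent in it. A stretch with $i$ raises has at most $(i+1)T_c$ increments of $c$. At most $M$ coupons of $c$ are spent in the whole period. By~\eqref{eq:M} and~\eqref{eq:T}, the value of $c$ is thus at most
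\[
T_c\big(M+d(2R_1+1)\big)\le\rho^4b_c\cdot\rho M=\rho^5Mb_c .
\]
In particular, she wins if the simulation stops.

\emph{The parity condition holds.} Suppose that the simulation goes on forever. Then all counters are bounded. Let $k\ge0$ be the largest level that is cleared infinitely often. From some point on, the counters at places greater than $k$ keep their places and are not reset. Being bounded, they are incremented only finitely often. So eventually no tokens of the levels $k+1,\dots,d$ are produced.

Some position is entered infinitely often by a move that clears level $k$. Between two suitable late visits of this kind, we find a $k$-loop that has no tokens of the levels $k+1,\dots,d$ and contains exactly the priorities seen infinitely often. By Lemma~\ref{lem:loops}(2), the largest of these priorities is even.
\end{proof}

It remains to put the regions together.

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
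Let $\sigma_z=1$ for $z\in X$ and $\sigma_z=-1$ for $z\in Y$. Write $\xi\preceq\xi'$ if $\sigma_z\xi_z\le\sigma_z\xi'_z$ for all $z$. Note that $(\rho^\xi)[\rho^i]=\rho^{\xi+i\sigma}$.

Solve $\pgame_a$ for all $a\in\{0,\dots,B\}^Z$. Let $K$ be the union, over all $a$ for which Player~0 wins, of the polyhedra
\[
K_a=\{\xi\mid\xi'\preceq\xi+\sigma\text{ for some }\xi'\in\Reg(a)\}.
\]
Let $N=\rho^\xi$ with $\xi\ge0$. If $\xi\in K$, with witness $\xi'$, then Player~0 wins with capacities $\rho^{\xi'+5\sigma}$ by Lemma~\ref{lem:transfer}. By monotonicity, she wins with $\rho^{\xi+6\sigma}$. If $\xi\notin K$, take $a$ and $\xi'$ from Lemma~\ref{lem:cover}. Then $\xi-\sigma\preceq\xi'\preceq\xi+\sigma$. So $\xi\in K_a$, and the winner of $\pgame_a$ must be Player~1. He wins with capacities $\rho^{\xi'-5\sigma}$, and hence with $\rho^{\xi-6\sigma}$.

Each $K_a$ is defined by $2^{O(d^2)}$ inequalities with at most $d$ existentially quantified variables. Fourier--Motzkin elimination describes it by $2^{U^{O(1)}}$ inequalities $m\cdot\xi\ge\kappa$, where $\kappa$ and the entries of $m$ are integers of absolute value at most $2^{U^{O(1)}}$. Since $K_a$ is non-empty and upward closed under $\preceq$, we have $m_x\ge0$ for $x\in X$ and $m_y\le0$ for $y\in Y$. In terms of $N$, such an inequality reads
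\[
\prod_{x\in X}N(x)^{m_x}\ge\rho^\kappa\prod_{y\in Y}N(y)^{-m_y}.
\]
This yields $\Psi$. All steps take time $2^{U^{O(1)}}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\mu=\lceil10/\eps\rceil$, so that $\rho^7\le1+\eps$. Apply Theorem~\ref{thm:counter} to the counter game of Lemma~\ref{lem:color}. For this game, $U$ is exponential in the length of the input. So $\Psi$ is computed in doubly-exponential time.

For a positive valuation $\alpha$, let $\hat\alpha(z)=\max(\alpha(z),1/2)$. Let $\Phi$ express that $4\mu\hat\alpha$ satisfies $\Psi$. This is a monomial condition: maxima on the left of an inequality expand into a disjunction, and maxima on the right into a conjunction. Theorem~\ref{thm:counter}, Lemma~\ref{lem:color}, and monotonicity give both claims with $\hat\alpha$ in place of $\alpha$. Since $(1+\eps)/2<1$, the valuations $\hat\alpha[s]$ and $\alpha[s]$ have the same integer parts for $s=1+\eps$ and for $s=1/(1+\eps)$.
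\end{proof}

\section{Optimization Problems}\label{sec:opt}

We return to the question from the introduction. Let $X=\{x\}$ and $Y=\{y\}$, where each variable may bound several operators and several cost functions. For $y\in\mathbb{N}$, let $f(y)$ be the least $x\in\mathbb{N}$ such that Player~0 wins with respect to $(x,y)$, and let $f(y)=\infty$ if there is none. The function $f$ is non-decreasing.

\begin{theorem}\label{thm:limit}
For every mult-cPLTL game with one variable of each polarity, exactly one of the following holds.
\begin{enumerate}
\item $f(y)=\infty$ for all sufficiently large $y$.
\item $f$ is eventually equal to a finite constant.
\item There are a rational $r>0$ and a real $C>0$ with $\lim_{y\to\infty}f(y)/y^r=C$.
\end{enumerate}
The case and the exponent $r$ can be computed in doubly-exponential time. Given a rational $\eps\in(0,1)$ in binary, so can an approximation of $C$ within a factor $1+\eps$.
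\end{theorem}

\begin{proof}
Let $\Phi$ be given by Theorem~\ref{thm:main} for a precision $\delta\in(0,1)$, and let $s=1+\delta$. For large $y$, each inequality of $\Phi$ is false for all $x>0$, true for all $x>0$, or equivalent to $x\ge cy^r$ for some $c>0$ and some rational $r\ge0$. Any two functions of the form $cy^r$ are eventually comparable. So, for large $y$, the condition $\Phi$ itself has one of these three forms, and we can compute which.

If $\Phi$ is eventually false, then Case~1 holds. If it is eventually true, or if $r=0$, then $f$ is bounded and Case~2 holds. Now let $r>0$ and let $y$ be large. Player~0 wins with respect to $(s\cdot c(sy)^r,y)$, and Player~1 wins with respect to $(x/s,y)$ for every positive $x<c(y/s)^r$. Therefore,
\begin{equation}\label{eq:sandwich}
c\,s^{-1-r}\le f(y)/y^r\le c\,s^{1+r}\qquad\text{for all large }y.
\end{equation}
It follows that neither the case nor $r$ depends on $\delta$. Moreover, the limit superior and the limit inferior of $f(y)/y^r$ are positive and finite, and their ratio is at most $(1+\delta)^{2+2r}$. As $\delta$ is arbitrary, they coincide.

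To compute $r$, take $\delta=1/2$. With two variables, the proof of Theorem~\ref{thm:counter} performs only two elimination steps, so the exponents in $\Phi$ are polynomial in $D$. Thus, $r$ has polynomially many bits. A second run with $\delta=\eps/(4+4r)$ gives a number $c$ within a factor $e^{\eps/4}$ of $C$, by~\eqref{eq:sandwich}. As $c$ is an explicitly given root of a rational number, it can be approximated sufficiently well within the time bound.
\end{proof}

By Example~\ref{ex:digits}, every positive rational number occurs as the exponent $r$.

Next, we allow constraints between the variables. A formula in which $z$ bounds both kinds of operators can be made well-formed by splitting $z$ into two variables, subject to the constraint that they are equal. So the following theorem also covers formulas that are not well-formed.

\begin{theorem}\label{thm:shared}
There is a doubly-exponential time algorithm for the following task. The input is a mult-cPLTL game, a rational $\eps\in(0,1)$ in binary, and a set $P$ of positive real valuations, given by a Boolean combination of polynomial inequalities with integer coefficients. The output is a true statement among these two:
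\begin{enumerate}
\item Player~0 wins with respect to $\alpha[1+\eps]$ for some $\alpha\in P$.
\item Player~1 wins with respect to every $\alpha\in P$.
\end{enumerate}
The task is \twoexp-hard. For $\eps=0$, no algorithm solves it.
\end{theorem}

\begin{proof}
Compute $\Phi$ for the precision $\eps/3$, and let $s=1+\eps/3$. Test whether $\alpha[s]$ satisfies $\Phi$ for some $\alpha\in P$. If so, Player~0 wins with respect to $\alpha[s^2]$, and $s^2\le1+\eps$. If not, Player~1 wins with respect to $\alpha[s][1/s]=\alpha$ for every $\alpha\in P$.

The test is an existential sentence over the reals with $|Z|$ variables. If it has $\ell$ polynomials of degree at most $\Delta$, then it can be decided in time polynomial in its length and in $(\ell\Delta)^{|Z|}$~\cite{Ren}. Here, this is doubly exponential.

Without variables, the task amounts to solving an LTL game, which is \twoexp-hard~\cite{PR,Ros}. For $\eps=0$, it includes satisfiability of PLTL with shared variables: let Player~0 write down a trace with unit costs, and let $P$ consist of the equalities described above. That problem is undecidable~\cite{AELP}.
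\end{proof}

\section{Conclusion}

Up to any relative error $\eps>0$, the winning valuations of a mult-cPLTL game are described by finitely many monomial inequalities. These can be computed in doubly-exponential time, even with both polarities, multiple cost functions, and binary weights. As a consequence, the trade-off between two bounds has a limit law, and shared variables can be handled with any positive tolerance.

Several questions remain. Our results are approximate, so they do not settle the complexity of exact optimization for unipolar formulas with multiple cost functions. Model checking is the special case in which Player~1 owns all vertices, but we do not know whether approximation is possible there in polynomial space. Also, our proof shows that the constant $C$ of Theorem~\ref{thm:limit} is computable, and leaves open whether it is always algebraic. Finally, the price game relies on costs being non-negative, and it would be interesting to know which trade-offs arise when resources can be regained gradually.

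\begin{thebibliography}{99}

\bibitem{AELP} R.~Alur, K.~Etessami, S.~La Torre, and D.~Peled. Parametric temporal logic for ``model measuring''. \emph{ACM Trans.\ Comput.\ Log.} 2(3), 2001.

\bibitem{AHK} S.~Arora, E.~Hazan, and S.~Kale. The multiplicative weights update method: a meta-algorithm and applications. \emph{Theory of Computing} 8, 2012.

\bibitem{BCKN} T.~Br\'azdil, K.~Chatterjee, A.~Ku\v{c}era, and P.~Novotn\'y. Efficient controller synthesis for consumption games with multiple resource types. In \emph{CAV}, 2012.

\bibitem{Col} T.~Colcombet. Regular cost functions, part I: logic and algebra over words. \emph{Log.\ Methods Comput.\ Sci.} 9(3), 2013.

\bibitem{CD} T.~Colcombet and L.~Daviaud. Approximate comparison of distance automata. In \emph{STACS}, 2013.

\bibitem{CDZ} T.~Colcombet, L.~Daviaud, and F.~Zuleger. Size-change abstraction and max-plus automata. In \emph{MFCS}, 2014.

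\bibitem{CL} T.~Colcombet and C.~L\"oding. Regular cost functions over finite trees. In \emph{LICS}, 2010.

\bibitem{DPT} L.~Daviaud, D.~Purser, and M.~Tcheng. The big-O problem for max-plus automata is decidable (PSPACE-complete). \emph{Log.\ Methods Comput.\ Sci.} 21(3), 2025.

\bibitem{EM} A.~Ehrenfeucht and J.~Mycielski. Positional strategies for mean payoff games. \emph{Int.\ J.\ Game Theory} 8, 1979.

\bibitem{FMMV} N.~Fijalkow, B.~Maubert, A.~Murano, and M.~Y.~Vardi. Assume-guarantee synthesis for prompt linear temporal logic. In \emph{IJCAI}, 2020.

\bibitem{GH} Y.~Gurevich and L.~Harrington. Trees, automata, and games. In \emph{STOC}, 1982.

\bibitem{Jur} M.~Jurdzi\'nski. Deciding the winner in parity games is in UP $\cap$ co-UP. \emph{Inf.\ Process.\ Lett.} 68(3), 1998.

\bibitem{KPV} O.~Kupferman, N.~Piterman, and M.~Y.~Vardi. From liveness to promptness. \emph{Formal Methods Syst.\ Des.} 34(2), 2009.

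\bibitem{Pit} N.~Piterman. From nondeterministic B\"uchi and Streett automata to deterministic parity automata. \emph{Log.\ Methods Comput.\ Sci.} 3(3), 2007.

\bibitem{PR} A.~Pnueli and R.~Rosner. On the synthesis of a reactive module. In \emph{POPL}, 1989.

\bibitem{Ren} J.~Renegar. On the computational complexity and geometry of the first-order theory of the reals, part I. \emph{J.\ Symb.\ Comput.} 13(3), 1992.

\bibitem{Ros} R.~Rosner. \emph{Modular Synthesis of Reactive Systems}. PhD thesis, Weizmann Institute of Science, 1991.

\bibitem{TWZ} L.~Tentrup, A.~Weinert, and M.~Zimmermann. Approximating optimal bounds in Prompt-LTL realizability in doubly-exponential time. In \emph{GandALF}, 2016.

\bibitem{Z13} M.~Zimmermann. Optimal bounds in parametric LTL games. \emph{Theor.\ Comput.\ Sci.} 493, 2013.

\bibitem{Z15} M.~Zimmermann. Parameterized linear temporal logics meet costs: still not costlier than LTL. In \emph{GandALF}, 2015. arXiv:1509.07206; full version arXiv:1505.06953.

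\bibitem{ZP} U.~Zwick and M.~Paterson. The complexity of mean payoff games on graphs. \emph{Theor.\ Comput.\ Sci.} 158, 1996.

\end{thebibliography}
\end{document}
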